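# On the Stability of Projected Dynamical Systems at Nonregular Solutions: Sharp Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a regular solution of a variational inequality on a polyhedron, a projected dynamical system (PDS) is asymptotically stable if the linearization of its minimal face flow has only stable eigenvalues (Zhang and Nagurney, Ref. 1). We determine how far this test extends when regularity fails at one constraint. The PDS is exponentially stable if the eigenvalues of the two adjacent face flows are sufficiently close in $\ell^2$ to a negative number, with a relative tolerance independent of the dimension. The same holds if they are negative and take at most two values. In contrast, any three distinct negative numbers occur as the only face-flow eigenvalues of an unstable linear PDS on a half-space. In dimension $n$, the largest disc about $-1$ that guarantees stability has radius of order $n^{-1/2}$, and $\ell^2$ cannot be replaced by $\ell^p$ with $p>2$. For two degenerate constraints forming a fixed acute wedge, the radius has order $n^{-1}$, the critical norm is $\ell^1$, and two distinct eigenvalues already permit instability.

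**Key Words.** Projected dynamical systems, variational inequalities, nonregular solutions, face flows, eigenvalue criteria.

## 1. Introduction

The projected dynamical systems of Dupuis and Nagurney (Ref. 2) provide an adjustment process for a variational inequality problem (VIP). Zhang and Nagurney (Ref. 1, Theorem 3.4) proved that a regular solution inherits stability from an ordinary differential equation on the smallest face containing it, the minimal face flow (MFF). Stability can then be verified by computing eigenvalues.

At a nonregular solution, nearby trajectories can pass repeatedly between several faces. Such solutions arise whenever an equilibrium, moving continuously with a parameter, changes its minimal face. The natural extension of the test is to examine the flows on all the faces involved. This paper asks what their eigenvalues can guarantee.

Criteria that dispense with regularity usually rely on monotonicity, copositivity, or Lyapunov functions (Refs. 1, 3, and 4). For related piecewise linear systems, stability of every piece is known to be insufficient. Carmona, Freire, Ponce, and Torres (Ref. 5) gave an unstable continuous system with two stable pieces, and Ref. 6 recently showed that total Hurwitz stability does not imply global exponential stability of linear-threshold networks. Such examples leave room for stronger hypotheses, for instance that all the eigenvalues be real and nearly equal. We show that even this is insufficient in high dimension, and we find the exact order of concentration that restores stability. To our knowledge, both the conditions and the matching examples are new.

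The results are summarized below. Here $n$ is the dimension of the critical cone defined in Section 2.

| Critical cone | Largest safe radius about $-1$ | Norms $\ell^p$, $p\ge1$, giving a dimension-free test | Fewest distinct negative eigenvalues allowing instability |
|---|---|---|---|
| Half-space | order $n^{-1/2}$ | $p\le 2$ | 3 |
| Fixed acute wedge | order $n^{-1}$ | $p=1$ | 2 |

Several tools are borrowed. Reduction to a leading-order system is familiar for boundary equilibria; see Simpson (Ref. 7). Deducing the sign of an impulse response from poles and zeros is in the spirit of Ball (Ref. 8). Estimating the accumulated constraint force by a contraction follows Harrison and Reiman (Ref. 9).

Section 2 reduces the problem to a linear PDS on a cone. Section 3 proves the sufficient conditions. Section 4 constructs the unstable systems and deduces sharpness. Section 5 concludes.

## 2. Background and Preliminaries

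Let $K$ be a convex polyhedron, and let $F$ be continuously differentiable and Lipschitz. The PDS is
$$\dot x=\pi_K(x,-F(x)),$$
where $\pi_K(x,\cdot)$ is the projection onto the tangent cone at $x$. Its trajectories exist and are unique, and its stationary points are the solutions of the VIP (Ref. 2).

Let $x^*$ be a solution with tangent cone $\mathcal T$. Its *critical cone* is
$$\mathcal C=\{v\in\mathcal T:\langle F(x^*),v\rangle=0\}.$$
Regularity means that $-F(x^*)$ lies in the relative interior of the normal cone, or equivalently that $\mathcal C$ is a subspace. In general, identify the span of $\mathcal C$ with $R^n$, and write irredundantly
$$\mathcal C=\{v:\langle e_i,v\rangle\ge0,\ i=1,\dots,m\},\qquad \|e_i\|=1.$$

**Definition 2.1.** The number $m$ is the *defect* of $x^*$. Let $A$ be the orthogonal compression of $\nabla F(x^*)$ to $R^n$. For $m\le2$ and $J\subset\{1,\dots,m\}$, let $A_J$ be the compression of $A$ to $\{e_j:j\in J\}^\perp$. The *face spectrum* $\Sigma$ is the list of the eigenvalues of all the $A_J$, with multiplicity.

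The linearized face flows are $\dot v=-A_Jv$, so stable eigenvalues correspond to members of $\Sigma$ with positive real part. The largest $J$ gives the MFF. For $m=2$, put $\gamma=-\langle e_1,e_2\rangle\in(-1,1)$. The wedge $\mathcal C$ is acute when $\gamma>0$.

**Lemma 2.1.** If the origin is exponentially stable for $\dot v=\pi_{\mathcal C}(v,-Av)$, then $x^*$ is exponentially stable for the PDS.

**Proof.** Take $x^*=0$, $G=\nabla F(0)$, and $\delta=\|x(0)\|$ small. Near the origin,
$$\langle\dot x+F(x),u-x\rangle\ge0,\qquad\forall u\in\mathcal T.\tag{1}$$
Choosing $u=0$ gives $(d/dt)\|x\|^2/2\le O(\|x\|^2)-\langle F(0),x\rangle$. Hence $x=O(\delta)$ on bounded time intervals, and $\int_0^1\langle F(0),x\rangle\,dt=O(\delta^2)$.

By Hoffman's bound (Ref. 10), there is an $H$ with $\operatorname{dist}(u,\mathcal C)\le H\langle F(0),u\rangle$ on $\mathcal T$. So $\operatorname{dist}(x(t_0),\mathcal C)=O(\delta^2)$ for some $t_0\le1$. Start $v$ at time $t_0$ from the point of $\mathcal C$ nearest to $x(t_0)$.

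For $u\in\mathcal T$, test the inequality defining $v$ at the point of $\mathcal C$ nearest to $u$. Since $\|\dot v\|\le\|G\|\|v\|$, we obtain
$$\langle\dot v+F(0)+Gv,u-v\rangle\ge(1-2H\|G\|\|v\|)\langle F(0),u\rangle\ge0.$$
Add this inequality with $u=x$ to (1) with $u=v$. Gronwall's inequality gives $x(\tau)-v(\tau)=o(\delta)$ for each fixed $\tau\ge1$. Choose $\tau$ so that $\|v(\tau)\|\le\delta/4$. Then $\|x(\tau)\|\le\delta/2$ for small $\delta$, and iteration finishes the proof. □

Consider now a linear PDS $\dot v=\pi_{\mathcal C}(v,Bv)$ with $m\le2$. Its trajectory is the unique solution of the complementarity system (Ref. 11)
$$\dot v=Bv+\sum_i\lambda_ie_i,\qquad y_i=\langle e_i,v\rangle\ge0,\quad\lambda_i\ge0,\quad\lambda_iy_i=0.\tag{2}$$
Relations involving derivatives or multipliers hold almost everywhere. We have $\lambda_i=O(\|v\|)$. Multiplying a trajectory by $e^{-\sigma t}$ replaces $B$ by $B-\sigma I$. By homogeneity, one unbounded trajectory implies instability.

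Define
$$D_J(z)=\det(I-zB_J),\qquad\Gamma_{ij}(z)=\langle e_i,(I-zB)^{-1}e_j\rangle.$$
Jacobi's identity for complementary minors gives
$$\det\Gamma_{JJ}(z)=\det\Gamma_{JJ}(0)\,D_J(z)/D_\emptyset(z).\tag{3}$$
Let $\mathcal I$ denote integration from $0$ to $t$, and put $L_j=\mathcal I\lambda_j$. Then
$$v=e^{tB}v(0)+\sum_j\sum_{k\ge0}B^ke_j\,\mathcal I^kL_j,\qquad y_i=\langle e_i,e^{tB}v(0)\rangle+\sum_j\Gamma_{ij}(\mathcal I)L_j.\tag{4}$$
If $v(0)=\sum_j c_je_j$, the first terms may be dropped by adding $c_j$ to $L_j$.

The examples will be specified through $\Gamma$.

**Lemma 2.2.** Let $\Gamma_{ij}=N_{ij}/Q_{ij}$ be real rational functions with $Q_{ij}(0)=1$. Suppose that $\Gamma(0)$ is symmetric positive definite with unit diagonal. Then $\Gamma$ arises from a system (2) with
$$n=\sum_{i,j}\max(1+\deg N_{ij},\deg Q_{ij}),\qquad D_\emptyset=\prod_{i,j}Q_{ij}.$$

**Proof.** Realize each entry in companion form and take the direct sum. This gives $\Gamma=W(I-zB)^{-1}U$ with the stated dimension and determinant. Since $WU=\Gamma(0)$ is invertible, $R^n=\operatorname{ran}U\oplus\ker W$. Choose an inner product for which these summands are orthogonal and the columns $e_j$ of $U$ have Gram matrix $\Gamma(0)$. The rows of $W$ are then $\langle e_i,\cdot\rangle$. Pass to orthonormal coordinates. □

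## 3. Stability under Spectral Concentration

Throughout this section, $B=\mu I-A$ with $\mu>0$. By Lemma 2.1, it suffices to prove
$$\|v(t)\|\le Ce^{\sigma t}\|v(0)\|\tag{5}$$
for (2), with some $\sigma<\mu$. On an arbitrary finite interval $[0,t]$, we use the norm $\|u\|_\sigma=\sup_\tau e^{-\sigma\tau}|u(\tau)|$, in which $\|\mathcal I\|\le1/\sigma$.

The key observation is that, with one constraint, only negative Taylor coefficients need to be controlled. Write $a^-=\max(-a,0)$.

**Lemma 3.1.** Let $m=1$, and let $\sigma$ exceed the spectral radii of $B$ and $B_1$. Let $\sum_j\varphi_jz^j$ be either $\Gamma$ or $1/\Gamma$. If $\varrho=\sum_j\varphi_j^-\sigma^{-j}<1$, then (5) holds.

**Proof.** Suppose first that the series is $\Gamma$. When $y=0$, equation (4) and $L\ge0$ give
$$L\le\|e^{tB}v(0)\|+\sum_{j\ge1}\varphi_j^-\mathcal I^jL.$$
Since $L$ starts at zero and is constant while $y>0$, it follows that $\|L\|_\sigma\le C\|v(0)\|+\varrho\|L\|_\sigma$. Now (4) yields (5).

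Suppose next that the series is $1/\Gamma$. Write $v=ye_1+u$ with $u\perp e_1$, and let $b$ be the component of $Be_1$ orthogonal to $e_1$. Then
$$u=e^{tB_1}u(0)+\sum_{j\ge0}B_1^jb\,\mathcal I^{j+1}y.\tag{6}$$
The Schur complement formula reads
$$1/\Gamma(z)=1-\langle e_1,Be_1\rangle z-\sum_{j\ge0}\langle e_1,BB_1^jb\rangle z^{j+2}.$$
Consequently,
$$\dot y=\lambda+f-\sum_{j\ge1}\varphi_j\mathcal I^{j-1}y,\qquad f=\langle e_1,Be^{tB_1}u(0)\rangle.$$
Almost everywhere, either $\lambda=0$ or $\dot y=0$. In both cases, $\dot y\le|f|+\sum_j\varphi_j^-\mathcal I^{j-1}y$. Integration gives $\|y\|_\sigma\le C\|v(0)\|+\varrho\|y\|_\sigma$, and (6) yields (5). □

**Theorem 3.1.** Suppose that $x^*$ has defect one and that, for some $\mu>0$,
$$\sum_{\xi\in\Sigma}|\xi-\mu|^2\le\mu^2/16.$$
Then $x^*$ is exponentially stable.

**Proof.** Rescale time so that $\mu=4$. The squared moduli of the eigenvalues of $B$ and $B_1$ then sum to at most one. By (3),
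$$\log\Gamma(z)=\sum_{k\ge1}(\operatorname{tr}B^k-\operatorname{tr}B_1^k)z^k/k.$$
For $k\ge2$, the difference of traces has modulus at most one. The first coefficient may be large, but we may choose its sign by passing to $1/\Gamma$. Thus one of $\Gamma$, $1/\Gamma$ has the form
$$\sum_j\varphi_jz^j=e^{\beta z}\Big(1+\sum_{l\ge2}R_lz^l\Big),\qquad\beta\ge0,$$
where $|R_l|$ is at most the $l$th coefficient of $e^{-z}/(1-z)$. In particular,
$$\varrho_0:=\sum_{l\ge2}|R_l|(3/4)^l\le4e^{-3/4}-1<1.$$

For $1\le j\le3\beta/4$,
$$\varphi_j=\frac{\beta^j}{j!}\Big(1+\sum_{l=2}^jR_l\frac{j!}{(j-l)!\,\beta^l}\Big)\ge\frac{\beta^j}{j!}(1-\varrho_0)>0.$$
Take $\sigma=4e/3<4$. For $j>3\beta/4$, we have $\sigma^{-j}\le e^{-3\beta/4}(3/4)^j$. Therefore
$$\sum_j\varphi_j^-\sigma^{-j}\le e^{-3\beta/4}\sum_{l\ge2}\sum_{i\ge0}|R_l|\frac{\beta^i}{i!}(3/4)^{i+l}=\varrho_0<1,$$
and Lemma 3.1 applies. □

**Theorem 3.2.** Suppose that $x^*$ has defect one and that $\Sigma\subset\{a,b\}$, where $0<a\le b$. Then $x^*$ is exponentially stable.

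**Proof.** Take $\mu=b$. By (3), $\Gamma$ is an integer power of $1-(b-a)z$. So either $\Gamma$ or $1/\Gamma$ has nonnegative coefficients. Apply Lemma 3.1 with $b-a<\sigma<b$. □

With two constraints, the face spectra determine only the product of the off-diagonal entries of $\Gamma$. The next proof estimates the two factors separately.

**Theorem 3.3.** For each $\gamma$ with $0<|\gamma|<1$, there is an $\epsilon>0$, independent of $n$, with the following property. If $x^*$ has defect two with parameter $\gamma$, and $\sum_{\xi\in\Sigma}|\xi-\mu|\le\epsilon\mu$ for some $\mu>0$, then $x^*$ is exponentially stable.

**Proof.** Take $\mu=1$. All implied constants depend only on $\gamma$. On $|z|\le3$, each $D_J$ is $1+O(\epsilon)$, and so is each $\Gamma_{ii}$. By (3), the real polynomials $N_{ij}=D_\emptyset\Gamma_{ij}$ satisfy
$$N_{12}N_{21}=D_1D_2-(1-\gamma^2)D_\emptyset D_{12}=\gamma^2P,\qquad P(z)=\prod_j(1-\zeta_jz).$$

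The $k$th coefficient of $P$ has modulus at most $2\epsilon^k/(\gamma^2k!)$. Hence $\sum_j\zeta_j^2=O(\epsilon^2)$. Since $P(z)P(-z)$ is even, we also have $|P(i/\omega)|^2\le1+O(\epsilon^2/\omega^2)$ for real $|\omega|\ge\epsilon$. For all real $\omega\ne0$,
$$|P(i/\omega)|^2\le4\gamma^{-4}\prod_{\xi\in\Sigma}(1+|\xi-1|^2/\omega^2).$$
Use the first estimate for $|\omega|\ge\epsilon$ and the second for $|\omega|<\epsilon$. The identity $\int_{-\infty}^\infty\log|1+\zeta^2/\omega^2|\,d\omega=2\pi|\operatorname{Re}\zeta|$ gives
$$2\pi\sum_j|\operatorname{Re}\zeta_j|=\int_{-\infty}^\infty\log|P(i/\omega)|^2\,d\omega=O(\epsilon).$$
It follows that
$$\sum_j|\zeta_j|^2=2\sum_j(\operatorname{Re}\zeta_j)^2-\sum_j\zeta_j^2=O(\epsilon^2).$$

Each of $N_{12}$, $N_{21}$ equals $-\gamma$ times a subproduct of $P$ that is closed under conjugation. Taking logarithms, we conclude that $\Gamma(z)=\Gamma(0)+O(\epsilon)$ on $|z|\le3$. By Cauchy's estimates, $\Gamma(\mathcal I)-\Gamma(0)$ has norm $O(\epsilon)$ for $\sigma=1/2$.

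Since $L_i$ increases only when $y_i=0$, equation (4) gives
$$\max_i\|L_i\|_\sigma\le\|e^{tB}v(0)\|_\sigma+(|\gamma|+O(\epsilon))\max_i\|L_i\|_\sigma.$$
For small $\epsilon$, this proves (5). □

## 4. Instability with Real and Nearly Equal Eigenvalues

In both constructions, a short burst of constraint force produces a response that becomes very large and then changes sign. The change of sign triggers a larger burst. We first isolate this mechanism.

Let $\Lambda$ be a large parameter, and put $w=\Lambda^{-9/10}$.

**Definition 4.1.** A function $\psi\in C^1[0,\infty)$ is *admissible* if there are $T\in[4,2\Lambda]$, $M\ge e^{\Lambda/3}$, and $\theta\in[1/\Lambda,1]$ such that:

(a) $|\psi'|\le M$ everywhere, $\psi(T)=0$, and $\psi'\le-\theta M$ on $[T-1,T+1]$;

(b) $\psi>0$ on $[0,T)$, and $\psi\ge\Lambda^{10}$ on $[w,T-1/2]$.

Let $\nu=\delta_0+\lambda\,dt$, where $\lambda\ge0$ is locally bounded and $\delta_0$ is the unit mass at zero. Let $\nu_t$ be its restriction to $[0,t]$. All convolutions are taken on $[0,\infty)$. We call $t_0$ a *crossing of mass* $S=\nu[0,t_0]$ if $f_0=\psi*\nu_{t_0}$ satisfies
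$$f_0(t_0)=0,\qquad f_0'\le-\theta MS/2\quad\text{on }[t_0,t_0+1/4].\tag{7}$$

**Lemma 4.1.** Let $\Lambda$ be sufficiently large and $\psi$ admissible. Suppose that $t_0$ is a crossing of mass $S$ and that
$$\nu(t_0,t_0+w]\ge\Lambda^{-3}MS.\tag{8}$$
Put $f_1=\psi*\nu_{t_0+1/4}$. Then:

(i) both $\psi*\nu$ and $f_1$ are at least $\Lambda^6MS$ on $[t_0+2w,t_0+T-1/2]$;

(ii) there is a $t_1\in(t_0+T-1/4,t_0+T+1/2)$ such that $f_1>0$ on $[t_0+2w,t_1)$, and $t_1$ is a crossing of mass at least $2S$ provided that $\nu(t_0+1/4,t_1]=0$.

**Proof.** On $[t_0,t_0+T+1]$, we have $|f_0'|\le MS$ and hence $|f_0|\le3\Lambda MS$. On the interval in (i), the mass in (8) contributes at least $\Lambda^7MS$, and later mass contributes nonnegatively. This proves (i).

Let $\Delta=\nu(t_0,t_0+1/4]$. By (8), $\theta\Delta\ge\Lambda^2S$. On $[t_0+T-3/4,t_0+T+1]$,
$$f_1'\le-\theta M\Delta+MS\le-\theta M(S+\Delta)/2.$$
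Moreover, both $f_1(t_0+T-1/4)$ and $-f_1(t_0+T+1/2)$ are at least $\theta M\Delta/4-3\Lambda MS>0$. The zero between these times is the required $t_1$. □

For a series $\Phi=\sum_j\varphi_jz^j$, put $\check\Phi(t)=\sum_j\varphi_jt^j/j!$. Then $\Phi(\mathcal I)L=\check\Phi*dL$, where $dL$ includes the mass $L(0)$ at zero. If $\Phi$ is entire, then
$$\check\Phi(t)=\frac1{2\pi i}\oint\Phi(1/s)e^{st}\,\frac{ds}s,\tag{9}$$
with a contour enclosing the origin.

**Remark 4.1.** Suppose that $\Phi_N\to\Phi$ uniformly on every disc, the $\Phi_N$ being analytic there for large $N$. By Cauchy's estimates, each derivative of $\check\Phi_N-\check\Phi$ is bounded by $o(1)e^{\sigma t}$ on $[0,\infty)$, for every $\sigma>0$.

Below, we verify the quantitative bounds on $\psi$ and $\psi'$ with a factor two to spare, and the slope bound on $[T-2,T+2]$. Admissibility therefore persists under uniformly small $C^1$ perturbations, with the same $M,\theta$ and a nearby $T$.

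**Lemma 4.2.** Let $\Phi(z)=\exp(\Lambda(z-z^2/2))$. For large $\Lambda$, the function $\psi=e^{-3t/2}\check\Phi$ is admissible, and $\psi<20$ on $[0,1/\Lambda]$.

**Proof.** Write $k=\check\Phi$, $E=e^{4\Lambda/9}$, and $\phi(s)=1/s-1/(2s^2)$.

*Small times.* The coefficients satisfy $\varphi_0=1$, $\varphi_1=\Lambda$, and
$$(j+1)\varphi_{j+1}=\Lambda(\varphi_j-\varphi_{j-1}).\tag{10}$$
By induction, $\varphi_j\ge2\varphi_{j-1}>0$ for $1\le j\le\Lambda/4$. Since $|\varphi_j|\le e^{3\Lambda/2}$, the remaining terms contribute $o(1)$ to $k(w)$. For fixed $j$, we have $\varphi_j\sim\Lambda^j/j!$. Thus $\psi(w)$ grows faster than every power of $\Lambda$.

Cauchy's estimate on $|z|=1/\Lambda$ gives $|\varphi_j|\le e^{3/2}\Lambda^j$. Hence $\psi\le e^{5/2}<20$ on $[0,1/\Lambda]$.

*Intermediate times.* By (10), $tk'''+2k''-\Lambda k'+\Lambda k=0$. For $u=k'-3k/2$, this becomes
$$tu''+(2+\tfrac32t)u'=(\Lambda-3-\tfrac94t)u+(\tfrac12\Lambda-\tfrac92-\tfrac{27}8t)k.$$
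Both coefficients on the right are nonnegative for $t\le T_0=4(\Lambda-9)/27$. Thus $t^2e^{3t/2}u'$ is nondecreasing there as long as $u,k>0$. It starts at zero, so $u$ and $k$ are nondecreasing and remain positive. Hence $\psi'=e^{-3t/2}u>0$ on $[0,T_0]$.

*The global bound.* In (9), use the boundary of $\{|s|\le3,\ \operatorname{Re}s\le3/2\}$. On the arc, $\operatorname{Re}\phi\le7/18<4/9$. On the segment,
$$\operatorname{Re}\phi(s)=\tfrac49-\big(\tfrac23-\operatorname{Re}(1/s)\big)^2.$$
It follows that $|\psi'|\le6E$ for all $t\ge0$. Take $M=12E$.

*The first zero.* We have
$$\phi(\tfrac32+\zeta)-\tfrac49+\tfrac4{27}\zeta=\tfrac{16}{243}\zeta^3-\tfrac{64}{729}\zeta^4+O(\zeta^5).\tag{11}$$
Near $\zeta=0$, deform the contour to the rays $\arg\zeta=\pm\pi/3$, and rejoin the segment along a small circle. The real part of (11) is negative on these rays away from zero. It is also negative on the joining arcs: the cubic term has nonpositive real part there, and the quartic term is negative where that real part vanishes. On the rest of the contour, the left side of (11) has negative real part by the preceding estimates.

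Put $\ell=(16\Lambda/81)^{1/3}$ and rescale $\zeta$ by $\ell$. Dominated convergence gives
$$\frac{3\ell}{2E}\,\psi(4\Lambda/27+\ell x)\longrightarrow\frac1{2\pi i}\int_{\infty e^{-i\pi/3}}^{\infty e^{i\pi/3}}e^{\zeta^3/3+x\zeta}\,d\zeta=\operatorname{Ai}(-x)$$
in $C^1$ on bounded intervals.

The Airy function $\operatorname{Ai}(-x)$ is positive up to its first zero, which is positive and simple (Ref. 12). The time $T_0$ corresponds to $x\to0$. Therefore $\psi$ has a first zero $T\sim4\Lambda/27$. Both $\psi$ on $[T_0,T-1/2]$ and $-\psi'$ on $[T-2,T+2]$ are bounded below by a positive constant times $E\Lambda^{-2/3}$. Definition 4.1 now holds with $\theta=1/\Lambda$. □

We can now show that Theorem 3.2 fails for every choice of three values.

**Theorem 4.1.** There is an absolute constant $\Lambda$ with the following property. Let $0<a<b<c$, and let $n\ge n_0$, where $n_0$ depends only on $(b-a)/(c-b)$. There is a linear PDS $\dot v=\pi_{\mathcal C}(v,-Av)$ on a half-space of $R^n$ such that:

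(i) the only eigenvalue of $A$ is $b$, and the only eigenvalues of $A_1$ are $a$ and $c$;

(ii) for some trajectory, $e^{-\rho t}v(t)$ is unbounded, where $\rho=\sqrt{n(b-a)(c-b)/\Lambda}-b$.

In particular, the origin is unstable if $n(b-a)(c-b)\ge\Lambda b^2$.

**Proof.** Fix $\Lambda\ge40$ large enough for Lemmas 4.1 and 4.2. Put $d_1=b-a$, $d_2=c-b$, and
$$N_1=\frac{\Lambda\tau(\tau-d_2)}{d_1(d_1+d_2)},\qquad N_2=\frac{\Lambda\tau(\tau+d_1)}{d_2(d_1+d_2)}.$$
These numbers satisfy
$$N_2d_2-N_1d_1=\Lambda\tau,\qquad N_1d_1^2+N_2d_2^2=\Lambda\tau^2.$$
Choose $\tau\sim\sqrt{nd_1d_2/\Lambda}$ so that $N_1+N_2=n-1$, and round $N_1,N_2$ to integers with the same sum. Then
$$\Gamma(z)=(1-d_1z/\tau)^{N_1}(1+d_2z/\tau)^{N_2}\longrightarrow\exp(\Lambda(z-z^2/2))$$
uniformly on discs as $n\to\infty$. The polynomial $\Gamma$ depends only on $n$ and $d_1/d_2$. By Remark 4.1, for $n\ge n_0$ the function $\psi=e^{-3t/2}\check\Gamma$ satisfies the conclusions of Lemma 4.2.

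Lemma 2.2 realizes $\Gamma$ in dimension $n$ with $D_\emptyset=1$, and (3) gives $D_1=\Gamma$. Thus $A=bI-\tau B$ satisfies (i).

Consider the trajectory from $e_1$ of system (2) with matrix $B-\frac32I$. By (4), $y=\psi*\nu$, where $\nu=\delta_0+\lambda\,dt$. The multiplier vanishes until $T$, which is a crossing of mass one.

Suppose that $t_0$ is a crossing of mass $S$. By (7),
$$0\le y(t_0+1/\Lambda)\le-\frac{\theta MS}{2\Lambda}+20\,\nu(t_0,t_0+1/\Lambda].$$
This implies (8). By Lemma 4.1, continuing with $\lambda=0$ on $(t_0+1/4,t_1]$ gives $y=f_1\ge0$. By uniqueness, this continuation is the trajectory. So $t_1$ is a crossing of mass at least $2S$.

The masses therefore tend to infinity, and $y$ is unbounded by Lemma 4.1(i). Rescaling time by $\tau$ proves (ii) with the exponent $3\tau/2-b$, which exceeds $\rho$ for large $n$. □

These examples have a single degenerate constraint, and neither face flow has a nonreal eigenvalue. Since the orthant $R^n_+$ is locally a half-space at $(0,1,\dots,1)$, they also occur in linear complementarity problems.

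The next theorem shows that Theorems 3.1 and 3.2 both require defect one.

**Theorem 4.2.** Fix $0<\gamma<1$. There is a constant $C_\gamma$ such that, for all sufficiently large $n$, some linear PDS on the wedge with parameter $\gamma$ in $R^n$ is unstable and has $\Sigma\subset\{1,1+d\}$, where $0<d\le C_\gamma/n$. Moreover, for any $0<a<b$, there is an unstable linear PDS on such a wedge with $\Sigma\subset\{a,b\}$.

**Proof.** We first fix $\Lambda$, large in terms of $\gamma$, and then take an integer $N$ large.

*Step 1: The system.* Put $\kappa=-\log(1-\gamma^2)$, $d=e^{\kappa/N}-1$, and $N'=\lfloor\Lambda/d\rfloor\ge N$. Define
$$g=\gamma(1-z)(1+dz)^{N'},\qquad h=\frac{1-(1-\gamma^2)(1+dz)^N}{g},\qquad\Gamma=\begin{pmatrix}1&-g\\-h&1\end{pmatrix}.$$
The factor $1-z$ cancels in $h$, and $g(0)=h(0)=\gamma$. Lemma 2.2 and (3) give a system of dimension $2N'+4$ with
$$D_\emptyset=D_1=D_2=(1+dz)^{N'},\qquad D_{12}=(1+dz)^{N+N'}.$$
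So $A=I-B$ has $\Sigma\subset\{1,1+d\}$, with $d=O(1/n)$. Intermediate dimensions are obtained by adjoining uncoupled free variables with eigenvalue one.

Consider the trajectory with matrix $-A=B-I$ from $e_2+\gamma e_1$, and let $\nu=\delta_0+\lambda_2\,dt$. Before the shift by $-I$, equations (4) read
$$y_1=L_1-g(\mathcal I)L_2,\qquad y_2=(1-gh)(\mathcal I)L_2-h(\mathcal I)y_1.$$
After the shift, they become
$$\dot y_1=-y_1+\lambda_1-\gamma\lambda_2-\psi*\nu,\qquad y_1(0)=0,\tag{12}$$
$$y_2=r*\nu-\gamma y_1-q*y_1,\tag{13}$$
where $\psi=e^{-t}(\check g)'$, $q=e^{-t}(\check h)'$, and $r=e^{-t}(1-gh)^\vee$.

*Step 2: The kernels.* The coefficients of $1-gh$ are nonnegative and sum to one. Hence
$$(1-\gamma^2)e^{-t}\le r\le1.\tag{14}$$
As $N\to\infty$, uniformly on discs,
$$g\to\gamma(1-z)e^{\Lambda z},\qquad h\to\gamma^{-1}\int_0^\kappa e^{-u}e^{-(\Lambda-u)z}\,du.$$
The transform of $e^{-\alpha z}$ is the Bessel function $J_0(2\sqrt{\alpha t})$. Its derivative is bounded in modulus by $\min(\alpha,\sqrt{\alpha/t})$, because $|J_1(x)|\le\min(1,x/2)$ for $x\ge0$ (Ref. 12). By Remark 4.1, for large $N$,
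$$|q(t)|\le\Lambda e^{-t/2}\quad(t\ge0),\qquad|q(t)|\le3\sqrt\Lambda\,e^{-t}\quad(1/8\le t\le3\Lambda).\tag{15}$$

The limit of $\psi$ is $\gamma\chi'$, where $\chi=e^{-t}\sum_j(\Lambda t)^j/(j!)^2$. Apply (9) on the boundary of $\{|s|\le3,\ \operatorname{Re}s\le1\}$. On the arc, $\operatorname{Re}(1/s)\le1/3$. On the segment $s=1+i\omega$, we have $\operatorname{Re}(1/s)\le1-\omega^2/9$. Thus $|\chi''|=O(e^\Lambda\Lambda^{-3/2})$ uniformly in $t$. Dominated convergence also gives
$$\sqrt{4\pi\Lambda}\,e^{-\Lambda}\chi(\Lambda+\sqrt{2\Lambda}\,x)\longrightarrow e^{-x^2/2}$$
in $C^2$ on bounded intervals. This proves Definition 4.1(a), with $T\sim\Lambda$, with $M$ a constant times $e^\Lambda\Lambda^{-3/2}$, and with $\theta$ depending only on $\gamma$. It also proves (b) for $t\ge\Lambda-2$.

For earlier times, use the identity
$$(te^{2t}\chi')'=(\Lambda-1-t)e^{2t}\chi.$$
It shows that $\chi'>0$ on $[0,\Lambda-2]$. Integration over $[t-w/2,t]$ then gives $\chi'(t)\ge w\chi(w/2)/(4\Lambda)$ for $w\le t\le\Lambda-2$. This grows faster than every power of $\Lambda$.

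Hence $\psi$ is admissible for large $N$. The series for $\chi$ also gives $\psi\le2\Lambda$ on $[0,1/\Lambda]$.

*Step 3: The bursts.* On $[0,T]$, the solution is $y_1=\lambda_2=0$, $\lambda_1=\psi$, $y_2=r$. Thus $T$ is a crossing. Suppose inductively that $t_0$ is a crossing of mass $S$ with
$$y_1(t_0)=0,\qquad\int_0^{t_0}y_1\,dt\le S.\tag{16}$$
Since $\lambda_1=0$ where $y_1>0$, equation (12) gives
$$y_1(t)\le MS(t-t_0)^2/2\quad\text{on }[t_0,t_0+1].\tag{17}$$

Let $\delta=\gamma\theta/(16\Lambda)$ and $\Delta=\nu(t_0,t_0+\delta]$. Integrating (12) and using (7), we obtain
$$y_1(t_0+\delta)\ge\theta MS\delta^2/4-MS\delta^3-2\Delta.$$
On the other hand, $y_2\ge0$ and (13)–(17) give
$$\gamma y_1(t_0+\delta)\le S+\Delta+\Lambda(S+MS\delta^3).$$
Combining these inequalities,
$$3\Delta\ge\gamma\theta MS\delta^2/8-2\Lambda S.$$
Hence $\Delta\ge c_\gamma MS\Lambda^{-2}$, where $c_\gamma>0$ depends only on $\gamma$. In particular, (8) holds.

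By Lemma 4.1(i), (12), and (17), the function $y_1$ vanishes on $[t_0+3w,t_0+1/4]$. Also,
$$\int_{t_0}^{t_0+3w}y_1\,dt\le5MS\Lambda^{-27/10}.\tag{18}$$

Continue on $(t_0+1/4,t_1]$ with $\lambda_2=0$ and $\lambda_1=f_1\ge0$. Then $y_1=0$ there. By (13)–(16) and (18),
$$e^{t-t_0}y_2(t)\ge(1-\gamma^2)c_\gamma MS\Lambda^{-2}-30MS\Lambda^{-11/5}-\Lambda Se^{(T+1)/2}.$$
The right side is positive for large $\Lambda$, because $M=e^{\Lambda+o(\Lambda)}$ and $T\sim\Lambda$. So the continuation satisfies (2), and it is the trajectory.

Thus $t_1$ is a crossing of mass at least $2S$. Condition (16) holds again, since the right side of (18) is less than $\Delta$. By Lemma 4.1(i), $\lambda_1$ is unbounded, and so is the trajectory.

Finally, the matrix $aI-((b-a)/d)B$ has face spectrum in $\{a,b\}$. Its PDS is unstable once $(b-a)/d\ge a$. □

Combining the two sections gives the sharp thresholds. Call $p\ge1$ *sufficient* for a class of solutions if there is an $\epsilon>0$, independent of $n$, such that
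$$\Big(\sum_{\xi\in\Sigma}|\xi-1|^p\Big)^{1/p}\le\epsilon$$
implies stability. Let $\epsilon_n$ be the supremum of the radii $\epsilon$ such that $\max_{\xi\in\Sigma}|\xi-1|\le\epsilon$ implies stability in dimension $n$.

**Theorem 4.3.**

(i) For solutions of defect one, $p$ is sufficient if and only if $p\le2$. For all large $n$,
$$\frac1{4\sqrt{2n-1}}\le\epsilon_n\le\sqrt{\Lambda/n},$$
where $\Lambda$ is the constant of Theorem 4.1.

(ii) For solutions of defect two with fixed $\gamma\in(0,1)$, only $p=1$ is sufficient. For all large $n$, the product $n\epsilon_n$ lies between two positive constants depending on $\gamma$.

Both statements remain true if only real face spectra are allowed.

**Proof.** The list $\Sigma$ has $2n-1$ members in case (i), and $4n-4$ in case (ii). Theorems 3.1 and 3.3 therefore give sufficiency and the lower bounds.

In Theorem 4.1, take $b=1$ and $b-a=c-b=\sqrt{\Lambda/n}$. This gives the upper bound in (i), together with unstable systems for which $\sum|\xi-1|^p=O(n^{1-p/2})$. The sum tends to zero if $p>2$.

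Likewise, Theorem 4.2 gives the upper bound in (ii), together with unstable systems for which the sum is $O(n^{1-p})$. □

## 5. Summary and Conclusions

The eigenvalue test derived from the minimal face flow extends to nonregular solutions only under additional conditions. With one degenerate constraint, concentration of the face spectrum in $\ell^2$ guarantees exponential stability, as does a face spectrum with at most two positive values. Neither the exponent nor the number of values can be increased. With two degenerate constraints at a fixed acute angle, the critical exponent drops to one and two values permit instability.

The constants in the unstable examples are large and have not been optimized, so the least dimension in which a positive real face spectrum permits instability is not determined here. For obtuse wedges, we have proved only the sufficient condition of Theorem 3.3. Right-angled wedges and defects above two remain open.

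## References

1. ZHANG, D., and NAGURNEY, A., *On the Stability of Projected Dynamical Systems*, Journal of Optimization Theory and Applications, Vol. 85, pp. 97–124, 1995.
2. DUPUIS, P., and NAGURNEY, A., *Dynamical Systems and Variational Inequalities*, Annals of Operations Research, Vol. 44, pp. 9–42, 1993.
3. PAPPALARDO, M., and PASSACANTANDO, M., *Stability for Equilibrium Problems: From Variational Inequalities to Dynamical Systems*, Journal of Optimization Theory and Applications, Vol. 113, pp. 567–582, 2002.
4. SOUAIBY, M., TANWANI, A., and HENRION, D., *Cone-Copositive Lyapunov Functions for Complementarity Systems: Converse Result and Polynomial Approximation*, arXiv:2104.06360, 2021.
5. CARMONA, V., FREIRE, E., PONCE, E., and TORRES, F., *The Continuous Matching of Two Stable Linear Systems Can Be Unstable*, Discrete and Continuous Dynamical Systems, Vol. 16, pp. 689–703, 2006.
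6. *A Counterexample to a Conjecture on the Global Exponential Stability of Linear-Threshold Networks*, arXiv:2612.10134, 2026.
7. SIMPSON, D. J. W., *On the Stability of Boundary Equilibria in Filippov Systems*, Communications on Pure and Applied Analysis, Vol. 20, pp. 3093–3111, 2021.
8. BALL, K., *Completely Monotonic Rational Functions and Hall's Marriage Theorem*, Journal of Combinatorial Theory, Series B, Vol. 61, pp. 118–124, 1994.
9. HARRISON, J. M., and REIMAN, M. I., *Reflected Brownian Motion on an Orthant*, Annals of Probability, Vol. 9, pp. 302–308, 1981.
10. HOFFMAN, A. J., *On Approximate Solutions of Systems of Linear Inequalities*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 263–265, 1952.
11. HEEMELS, W. P. M. H., SCHUMACHER, J. M., and WEILAND, S., *Projected Dynamical Systems in a Complementarity Formalism*, Operations Research Letters, Vol. 27, pp. 83–91, 2000.
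12. OLVER, F. W. J., *Asymptotics and Special Functions*, Academic Press, New York, New York, 1974.
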